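# OPTIMALITY OF THE LOGARITHMIC RATE AMONG AUTONOMOUS GRADIENT DIFFUSIONS WITH FINITELY MANY STATES: TIME AND MEMORY IN GLOBAL MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To come within $\epsilon$ of a global minimum with probability $1-\delta$, annealing needs a time $T$ with $\log T$ of order $\epsilon^{-1}\log(1/\delta)$. We show that this cost is shared by a wide class of dynamics. Consider any time-homogeneous Markov search with continuous paths, limited speed and $M$ internal states, which observes derivatives of the objective but neither its value nor the current position. Drifts, noise intensities and switching rates may be tuned to $\epsilon$ and $\delta$. If the search attains this accuracy, with $\delta\le 1/10$, at all times after $T$ for every smooth periodic objective with gradient bounded by one, then
$$\epsilon\ \ge\ \frac{c\,\log(1/\delta)}{M^6\log(MT/\delta)}.$$
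For fixed $M$ and dimension, and small $\delta\le\epsilon$, the ordinary Langevin diffusion is therefore optimal up to a constant factor in $\log T$. At fixed confidence, a memory of order $\log(1/\epsilon)$ bits is necessary and sufficient for polynomial time. Weaker, polylogarithmic lower bounds are proved for stochastic approximations with Gaussian perturbations and a bounded ratio of drift to noise, and for searches that observe function values. Exact clocks and real-valued memory are excluded.

**Key words.** Simulated annealing, stochastic approximation, global minimization, switching diffusions, time–memory lower bounds

## 1. Introduction

The recursion
$$X_{n+1}=X_n+a_nb(X_n,\xi_n)+a_n\psi_n,\qquad X_n\in\mathbb R^d,\tag{1.1}$$
and the diffusion
$$dy=-\nabla B(y)\,dt+\sqrt{2\theta(t)}\,dw\tag{1.2}$$
are basic models of global minimization by small random steps [1], [2]. Here $b(x,\xi_n)$ is a Monte Carlo sample of $-\nabla B(x)$, the $\psi_n$ are independent Gaussian vectors, and the gain and the temperature decrease like the reciprocal of the logarithm of time. Kushner [1] computed the transition times of such systems between stable sets. He also observed that the sampling noise can often be chosen, and correlated on purpose, to improve the search.

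These methods keep no record of the points visited, and they are very slow: at time $T$ they resolve differences in $B$ of order $1/\log T$. We ask whether a better choice of drift and noise could remove the logarithm. A broad class of candidates is
$$dy=v(m,\nabla B(y))\,dt+\sigma(m,\nabla B(y))\,dw,\tag{1.3}$$
where the internal state $m(t)\in\{1,\dots,M\}$ jumps from $i$ to $j$ at a rate $q_{ij}(\nabla B(y))$. This class allows nonlinear and nonreversible drifts, degenerate noise, velocity jumps among finitely many velocities, finite-state Markov sampling noise, counters, and randomly timed changes of temperature.

Theorem 2 shows that the logarithm remains. Suppose that such a system, with normalized speed, is within $\epsilon$ of $\min B$ with probability $1-\delta\ge 9/10$ at all times $t\ge T$, for every smooth $B$ of a given period with $|\nabla B|\le1$. Then
$$\epsilon\ \ge\ \frac{c\,\log(1/\delta)}{M^6\log(MT/\delta)}.\tag{1.4}$$
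The constant does not depend on the coefficients. No small parameter, invariant measure or large deviations principle is assumed. Theorem 3 shows that the dependence on $\epsilon$ and $\delta$ is sharp when $\delta\le\epsilon$, and that some power of $M$ must appear.

The classical results on the slowness of annealing concern a given dynamics whose invariant measure or action functional is known. Examples are the cooling conditions of Hajek [3] and of Holley, Kusuoka and Stroock [4], Catoni's optimal exponents [5], Monmarché's analysis of velocity jump annealing [6], and the large deviations analyses in [1], [7]. Kontoyiannis and Meyn [8] obtain the order $\epsilon^{-1}\log(1/\delta)$ for $\log T$ for (1.2), with either constant or decreasing temperature. They reduce it by storing and comparing function values. Engquist, Ren and Yang [9] obtain an algebraic rate by comparing function values with a time-dependent threshold. By (1.4), some such additional resource is necessary.

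The closest earlier arguments come from automata theory. Freivalds [10] showed that a two-way probabilistic finite automaton can compare two lengths, and Greenberg and Weiss [11] showed that any fixed automaton needs exponential time to do so. Dwork and Stockmeyer [12] gave a general method: find two input segments with nearly equal crossing probabilities, and exchange them. We use this exchange. Their way of finding the segments is to count, which here gives only a bound of the form $(\log T)^{-O(M^2)}$; see Theorem 5.

The new step is Theorem 1. It treats the escape probabilities from a slope as meromorphic functions of the length of the slope. This yields the first power of $\log T$ and a polynomial in $M$, uniformly over all searches.

The restrictions should be kept in mind. A real-valued variable, such as a momentum, is not a finite memory, and neither is an exact clock. Thus (1.1) and (1.2) enter with constant gains tuned to the horizon, or with randomly timed cooling stages.

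Section 2 defines the searches. Section 3 treats the escape problem on a slope. Section 4 contains the global lower bound and the upper bounds. Section 5 deals with recursions such as (1.1), with function values, and with cooling schedules.

## 2. Definitions and Assumptions

The letters $c$ and $C$ denote positive absolute constants whose values may change. A subscript indicates dependence on a parameter.

Let $\mathcal F$ be the set of smooth functions on $\mathbb R^d$ with $|\nabla B|\le1$ and with bounded derivatives of each higher order. Let $\mathcal B$ consist of the members of $\mathcal F$ with period $200$ in each coordinate. This period only fixes a convenient unit of length.

A *search with $M$ states* consists of an initial law on $\mathbb R^d\times\{1,\dots,M\}$ and, for each $B\in\mathcal F$, a time-homogeneous strong Markov process $(y(t),m(t))$ on that space. The path $y(\cdot)$ is continuous and $m(\cdot)$ is right continuous. The initial law does not depend on $B$. We assume the following.

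**A2.1.** Let $O$ be open, and let $\nabla\tilde B(x+z)=\nabla B(x)$ for all $x$ in a neighborhood of $\bar O$. Start the process for $B$ at $(x,i)$, $x\in O$, and the process for $\tilde B$ at $(x+z,i)$. Stop them on leaving $O$ and $O+z$, respectively. Then the stopped processes have the same law, up to the shift by $z$.

**A2.2.** For every $B\in\mathcal F$ and every initial point and state,
$$P\Big\{\sup_{t\le1}|y(t)-y(0)|\ge1\Big\}\le\tfrac12 .$$

Condition (A2.1) permits exact observation of all derivatives of $B$ at the current point. Condition (A2.2) fixes the unit of time. Both hold for (1.3) if the $q_{ij}$ are bounded and measurable, and $v,\sigma$ are Lipschitz with Euclidean norms at most $1/4$. The sizes of the rates and of the Lipschitz constants are unrestricted, and $\sigma$ may vanish.

Throughout, $0<\epsilon\le1$, $0<\delta\le1/10$ and $T\ge2$. A search is *$(\epsilon,\delta,T)$-successful* if
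$$P\{B(y(t))>\min B+\epsilon\}\le\delta\quad\text{for all }B\in\mathcal B\text{ and all }t\ge T.\tag{2.1}$$
The search may depend on $\epsilon,\delta,T$. A search that halts is included by giving it a motionless absorbing state.

We will kill the process at an independent exponential time $\zeta$ with mean $S\ge2$. By (A2.2), from any point and state, the probability of being killed before moving a unit distance is at least
$$\tfrac12(1-e^{-1/S})\ \ge\ \kappa:=1/(4S).\tag{2.2}$$

Two standard results will be used. The first is the graph formula of Freidlin and Wentzell [13, Chapter 6, Lemma 3.3]. Consider a finite Markov chain with $n$ nonabsorbing states which is absorbed w.p.1. Then each absorption probability is a ratio of two sums of products of $n$ off-diagonal transition probabilities, and the index sets of the sums do not depend on those probabilities. Consequently:

**(2.3)** If the off-diagonal transition probabilities of two such chains agree within factors $e^{\pm\gamma}$, then their absorption probabilities agree within factors $e^{\pm2n\gamma}$.

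The second is Kolmogorov's inequality for the Hilbert transform $\mathcal H$ on the line [14, Chapter II]:
$$\operatorname{meas}\{x:|\mathcal Hu(x)|>\gamma\}\le C\|u\|_{L^1}/\gamma.\tag{2.4}$$

## 3. The Escape Problem on a Slope

Let $B(x)=x_1$ or $B(x)=-x_1$, and let $\ell>2$. Start the process in state $i$, with $y_1(0)=1$ or $y_1(0)=\ell-1$. Run it until it is killed or $y_1$ leaves $(0,\ell)$. There are $2M+1$ outcomes: killing, or exit at a specified end in a specified state.

By (A2.1), the probabilities of these outcomes do not depend on the other coordinates of $y(0)$. We call them the *escape probabilities* and regard them as functions $p(\ell)$. There are $4M(2M+1)\le12M^2$ of them.

We need two auxiliary results. The eigenvalue estimate in the first is a form of the inequality of Dmitriev and Dynkin [15].

**Lemma 1.** *Let $\Pi(s)$, $s>0$, be a measurable family of substochastic $M\times M$ matrices with $\Pi(s+s')=\Pi(s)\Pi(s')$. Put $\phi=\pi/(16M)$. Then each entry of $\Pi$ extends to an entire function, whose modulus is at most $\exp(CM\log 2M)$ on the sector $|\arg z|\le\phi$.*

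**Proof.** Since $\Pi(s)=\Pi(s/M)^M$, the kernel and range of $\Pi(s)$ are complementary, and they equal those of $\Pi(ks)$ for every positive integer $k$. They are monotone in $s$, and hence independent of $s$. On the common range, $\Pi$ extends to a measurable one-parameter group, which must be of the form $e^{sA}$. Thus the entries are entire.

Let $Au=\lambda u$, where $u\ne0$ is in the complexified range. Let $\mathcal K\subset\mathbb C$ be the convex hull of $0,u_1,\dots,u_M$. Since $\Pi(s)$ is substochastic, $e^{\lambda s}\mathcal K\subset\mathcal K$ for $s>0$. Hence $\operatorname{Re}\lambda\le0$.

Suppose that $\operatorname{Im}\lambda>0$, and write $\arg\lambda=\pi-\alpha$ with $0<\alpha\le\pi/2$. Then $\mathcal K$ contains a spiral around $0$, so $0$ is an interior point. List the vertices counterclockwise as $w_1,\dots,w_k$, where $k\le M$. In the triangle $0,w_j,w_{j+1}$, let $\theta_j$ be the angle at $0$ and $\omega_j$ the angle at $w_j$. The vector $\lambda w_j$ points into $\mathcal K$ at $w_j$, so $\omega_j\ge\alpha$. By the law of sines,
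$$|w_j|/|w_{j+1}|=\cos\theta_j+\cot\omega_j\sin\theta_j\le\cos\theta_j+\cot\alpha\,\sin\theta_j .$$
The left sides have product one, so the right sides have average at least one. Since $\sum\theta_j=2\pi$,
$$2\pi\cot\alpha\ \ge\ \sum_j(1-\cos\theta_j)\ \ge\ \frac2{\pi^2}\sum_j\theta_j^2\ \ge\ \frac8M .$$
Thus $\cot\alpha\ge1/M$. Using conjugation and $\arctan(1/M)\ge\pi/(4M)$, we find that every nonzero eigenvalue satisfies
$$|\arg\lambda|\ge\pi/2+4\phi.\tag{3.1}$$

Let $f$ be an entry of $\Pi$. Its Laplace transform is $\hat f(\mu)=g(\mu)/\prod_k(\mu-\lambda_k)$, where the $\lambda_k$ are the eigenvalues of $A$ and $g$ is a polynomial of degree less than $M$. Since $0\le f\le1$, we have $|\hat f(r)|\le1/r$ for $r>0$. Therefore
$$\max_{[r,2r]}|g|\le 2^Mr^{-1}\prod_k(r+|\lambda_k|).$$
By Bernstein's bound on the growth of a polynomial off an interval, $|g|\le11^M\max_{[r,2r]}|g|$ on the circle $|\mu|=r$.

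If $|\arg\mu|\le\pi/2+2\phi$, then (3.1) gives $|\mu-\lambda_k|\ge(|\mu|+|\lambda_k|)\sin\phi$. Also $\sin\phi\ge1/(8M)$. Hence, for such $\mu$,
$$|\hat f(\mu)|\le(176M)^M/|\mu|.$$

For $|\arg z|\le\phi$, write $f(z)=(2\pi i)^{-1}\int e^{\mu z}\hat f(\mu)\,d\mu$. The contour consists of the rays $\arg\mu=\pm(\pi/2+2\phi)$, $|\mu|\ge1/|z|$, joined by a circular arc through $1/|z|$. On the rays, $\operatorname{Re}\mu z\le-|\mu z|/(8M)$. It follows that $|f(z)|\le CM(176M)^M$. Q.E.D.

**Lemma 2.** *Let $f_1,\dots,f_J$ be analytic near the closed disc of radius $\rho$ about a real point $z_0$, and let $I=[z_0-\rho/16,z_0+\rho/16]$. Suppose that, for some $\Lambda\ge1$, each $f_j$ satisfies $|f_j|\le e^\Lambda$ on the disc and $\max_I|f_j|\ge e^{-\Lambda}$. If $0<\beta\le\Lambda$ and*
$$0<\Delta\le c\,\beta\rho/(J\Lambda),$$
*then there are points $\ell,\ell+\Delta\in I$ at which no $f_j$ vanishes, and*
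$$\big|\log|f_j(\ell+\Delta)|-\log|f_j(\ell)|\big|\le\beta\quad\text{for all }j.$$

**Proof.** Rescale so that $\rho=1$. Fix $f=f_j$ and a point $x_0\in I$ with $|f(x_0)|\ge e^{-\Lambda}$. By Jensen's formula on $|z-x_0|\le7/8$, the zeros $z_1,\dots,z_n$ of $f$ in $|z-x_0|\le1/2$ number at most $4\Lambda$.

Put $g=f/\prod_k(z-z_k)$. The maximum principle gives $|g|\le e^\Lambda(8/3)^n$ for $|z-x_0|\le7/8$, while $|g(x_0)|\ge e^{-\Lambda}$. The function $\log|g|$ is harmonic in $|z-x_0|<1/2$. By Harnack's inequality, its gradient is at most $C\Lambda$ on $I$. So it changes by at most $\beta/2$ over a distance $\Delta$, if $c$ is small.

The contribution of the zero $z_k$ is
$$\log|x+\Delta-z_k|-\log|x-z_k|=\int_0^\Delta\operatorname{Re}\frac{ds}{x+s-z_k}=\pi\mathcal Hu_k(x).$$
Here $u_k$ is the indicator of $[\operatorname{Re}z_k-\Delta,\operatorname{Re}z_k]$ convolved with the Poisson kernel of width $|\operatorname{Im}z_k|$, or the indicator itself if $z_k$ is real. Thus $\|u_k\|_{L^1}=\Delta$.

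By (2.4), the total contribution of the zeros exceeds $\beta/2$ in modulus only on a set of measure at most $C\Lambda\Delta/\beta$. For small $c$, the union of these sets over $j$ has measure less than $1/16$. Choose $\ell$ in the left half of $I$, outside this union, such that neither $\ell$ nor $\ell+\Delta$ is a zero. Q.E.D.

**Theorem 1.** *Assume (A2.1) and (A2.2). Let $0<\nu\le1/2$, $0<\beta\le\log(1/\nu)$, and*
$$0<\Delta\le\frac{c\,\beta}{M^5\log(MS/\nu)}.\tag{3.2}$$
*Then there are $\ell,\ell+\Delta\in[2.9,3.1]$ such that each escape probability $p$ satisfies*
$$\max\{p(\ell),p(\ell+\Delta)\}\le\nu\qquad\text{or}\qquad e^{-2\beta}\le\frac{p(\ell+\Delta)}{p(\ell)}\le e^{2\beta}.\tag{3.3}$$

**Remark.** A bound on ratios is essential. A search can attempt the same slope many times, so its behavior may be governed by events whose probabilities are as small as $1/S$.

**Proof.** *Part 1.* Fix one of the two slopes. Let $\Pi^\pm_{ij}(s)$ be the probability, starting in state $i$, that $y_1$ reaches $y_1(0)\pm s$ before killing and is then in state $j$. Path continuity, the strong Markov property and (A2.1) show that $\Pi^+$ and $\Pi^-$ are semigroups. They are measurable, since the passage times are monotone and left continuous in $s$ and $m(\cdot)$ is right continuous. So Lemma 1 applies to them.

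For a start at $y_1(0)=x\in\{1,\ell-1\}$, let $U$ and $V$ be the matrices of probabilities of exit at $\ell$ and at $0$. Conditioning at the exit time gives
$$\begin{pmatrix}U&V\end{pmatrix}\begin{pmatrix}\mathrm{Id}&\Pi^-(\ell)\\ \Pi^+(\ell)&\mathrm{Id}\end{pmatrix}=\begin{pmatrix}\Pi^+(\ell-x)&\Pi^-(x)\end{pmatrix}.\tag{3.4}$$
Let $D(\ell)$ be the determinant of the block matrix. By (2.2), the row sums of $\Pi^\pm(\ell)$ are at most $1-\kappa$. Every eigenvalue of the block matrix therefore has modulus at least $\kappa$, and
$$|D(\ell)|\ge\kappa^{2M}\quad\text{for real }\ell>2.\tag{3.5}$$

*Part 2.* By Cramer's rule, each entry of $U$ and $V$ has the form $N(\ell)/D(\ell)$ with $N$ entire. So does each killing probability, since it is one minus a sum of such entries.

Put $\rho=1/(8M)$. If $|z-3|\le\rho$, both $z$ and $z-1$ lie in the sector of Lemma 1. Expanding the determinants shows that $D$ and all the numerators are bounded on this disc by $\exp(CM^2\log2M)$.

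Take $\Lambda=CM^2\log(MS/\nu)$, with $C$ so large that this bound is at most $e^\Lambda$ and $e^{-\Lambda}\le\nu\kappa^{2M}$. Let $I$ be as in Lemma 2, with $z_0=3$. If a numerator satisfies $\max_I|N|<e^{-\Lambda}$, then (3.5) shows that its escape probability is at most $\nu$ throughout $I$.

Apply Lemma 2 to the remaining numerators and to the determinants for the two slopes. There are at most $14M^2$ functions, so (3.2) gives the required bound on $\Delta$. Taking quotients gives (3.3). Q.E.D.

## 4. Large Time Behavior: The Global Problem

**Theorem 2.** *Assume (A2.1) and (A2.2). In any dimension, an $(\epsilon,\delta,T)$-successful search with $M$ states satisfies*
$$\epsilon\ \ge\ \frac{c\,\log(1/\delta)}{M^6\log(MT/\delta)}.\tag{4.1}$$
*More generally, (4.1) holds with $S$ in place of $T$ whenever*
$$P\{B(y(\zeta))>\min B+\epsilon\}\le2\delta\quad\text{for all }B\in\mathcal B.\tag{4.2}$$

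**Remark.** The proof uses only functions of $x_1$ with two wells per period. They form a bounded family in every $C^k$, independently of $\epsilon$. Both wells are wide and easy to find. The difficulty lies in deciding which is deeper.

**Proof.** Condition (2.1) implies (4.2) with $S=T/\delta$, because $P\{\zeta<T\}\le\delta$. Since $\log(MT/\delta^2)\le2\log(MT/\delta)$, it suffices to prove the second assertion.

*Part 1.* A *well with parameter $\ell$* is a symmetric function of $x_1$ made of five consecutive pieces:

- a shoulder of length 1, on which the slope goes from $0$ to $-1$;
- a ramp of length $\ell$ and slope $-1$;
- a floor of length 1, on which the slope goes from $-1$ to $1$;
- a ramp of length $\ell$ and slope $1$;
- a shoulder of length 1, on which the slope returns to $0$.

The shoulders and the floor are fixed smooth arcs, whose slopes are monotone and are constant near their ends. The depth of the well is $\ell$ plus a constant. Let $h_0>0$ be the height of the ends of the floor above its lowest point.

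Apply Theorem 1 with
$$\beta=\frac{\log(1/\delta)}{192M},\qquad\nu=\frac{\delta\kappa}{30M},\qquad\Delta=\frac{c\,\log(1/\delta)}{M^6\log(MS/\delta)}.\tag{4.3}$$
For small $c$, (3.2) holds and $\Delta\le h_0$. We will derive a contradiction from $\epsilon<\Delta$.

In each period, let $B^{(1)}$ consist of a well with parameter $\ell+\Delta$, then a well with parameter $\ell$, and then a flat plateau. Define $B^{(2)}$ by exchanging the two parameters. In both functions the wells together occupy the same interval, of length less than 20. By averaging over its location, we can place this interval so that $y(0)$ is on the plateau with probability at least $0.9$.

Condition on this event from now on. By (4.2), the conditional probability of an error larger than $\epsilon$ at time $\zeta$ is at most $2.3\delta$ for each function.

*Part 2.* We observe the process through a finite chain, taking $x_1$ modulo the period. On each of the four ramps, mark the two ends and the two *inner points* at distance 1 from the ends. Call the closed segment between the inner points the *core*. The complement of the four cores consists of four open intervals $G_1,\dots,G_4$. Let $G_1$ be the one that contains the floor of the first well.

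From an inner point, run the process until it is killed or reaches an end of that ramp. From the end of a ramp, run it until it is killed or leaves the $G_k$ containing that end. This defines a Markov chain with $16M$ nonabsorbing states. There are two absorbing states: killing during a step in $G_1$, and killing during any other step.

Each step requires a displacement of at least 1. By (2.2), its absorption probability is at least $\kappa$. The expected number of steps is therefore at most $1/\kappa$.

Identify the marked points for $B^{(1)}$ and $B^{(2)}$ in cyclic order. By (A2.1), the steps in the $G_k$ have the same transition probabilities for the two functions. The same is true of the initial passage from the plateau to an inner point or to killing. For the steps on the ramps, the transition probabilities are the escape probabilities at $\ell$ and $\ell+\Delta$. They satisfy (3.3).

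*Part 3.* Let $p_k$ be the probability of killing during a step in $G_1$ when the objective is $B^{(k)}$. Since $\epsilon<\Delta\le h_0$, all points with $B^{(1)}\le\min B^{(1)}+\epsilon$ lie on the floor of the first well. No point of $G_1$ has $B^{(2)}\le\min B^{(2)}+\epsilon$. Hence
$$p_1\ge1-2.3\delta,\qquad p_2\le2.3\delta.$$

In both chains, replace each ramp transition for which the first alternative of (3.3) holds by a step that stays in place. The replaced transitions have total probability at most $3M\nu$ in each row. So the probability that an original chain ever uses one is at most $3M\nu/\kappa=\delta/10$. The modified chains are still absorbed w.p.1, and their absorption probabilities satisfy
$$\tilde p_1\ge1-2.4\delta\ge0.76,\qquad\tilde p_2\le2.4\delta.$$

The off-diagonal transition probabilities of the modified chains agree within factors $e^{\pm2\beta}$. By (2.3),
$$0.76\le\tilde p_1\le e^{64M\beta}\,\tilde p_2=\delta^{-1/3}\,\tilde p_2\le2.4\,\delta^{2/3}<0.52 .$$
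This contradiction shows that $\epsilon\ge\Delta$. Q.E.D.

The next result shows what can be achieved at the two extremes of memory. Part (a) is the familiar estimate for the Langevin diffusion; compare [4], [8].

**Theorem 3.** *There are $(\epsilon,\delta,T)$-successful searches of the form (1.3), satisfying (A2.1) and (A2.2), with*

*(a) $M=1$ and $\log T\le C_d\,\epsilon^{-1}\log(1/(\epsilon\delta))$;*

*(b) $M\le C_d\,\epsilon^{-d-1}\delta^{-3}$ and $T\le C_d\,\epsilon^{1-d}\delta^{-2}$.*

**Proof.** We work on the torus. Each $B\in\mathcal B$ has oscillation at most $H=100\sqrt d$.

(a) Use (1.2) with a constant $\theta\le1$ and a uniform initial point. Slow it by a factor depending only on $d$, so that (A2.2) holds. Its invariant law is $\pi\propto e^{-B/\theta}$. Comparison with a ball of radius $\epsilon/2$ about a minimizer gives
$$\pi\{B>\min B+\epsilon\}\le C_d\,\epsilon^{-d}e^{-\epsilon/(2\theta)}.$$
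This is at most $\delta/2$ if $1/\theta=C_d\,\epsilon^{-1}\log(1/(\epsilon\delta))$.

Comparison with the Poincaré inequality for the uniform law gives a spectral gap of at least $c_d\theta e^{-H/\theta}$. The initial chi-square distance from $\pi$ is at most $e^{H/\theta}$. Thus the total variation distance from $\pi$ is at most $\delta/2$ for all $t\ge e^{C_d/\theta}$.

(b) Let $Q=\lceil400\sqrt d/\epsilon\rceil$, and let $e$ be the unit vector along $(1,Q,\dots,Q^{d-1})$. Each line in this direction is closed, with length $L\le C_d\epsilon^{1-d}$. Choosing the base $Q$ digits of its parameter shows that it passes within $\epsilon/2$ of every point. Let $B_*$ be the minimum of $B$ on the line through $y(0)$. Then $B_*\le\min B+\epsilon/2$.

Move along this line at speed $1/2$. Put $L'=17L/\delta^2$ and $\lambda=128L'/(\delta\epsilon^2)$. Let $Z$ start at zero and jump by $\pm1$ at the rates $\lambda(e\cdot\nabla B)^\pm$ per unit distance. Then $Z/\lambda-B(y)+B(y(0))$ is a martingale, with variance at most $s/\lambda$ after distance $s$. By Doob's inequality, with probability at least $1-\delta/2$ its modulus stays at most $\epsilon/8$ up to distance $L'$.

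The first phase of the search lasts for an exponentially distributed distance with mean $4L/\delta$. This distance lies in $[L,L'-L]$ with probability at least $1-\delta/2$. The internal state records the phase and an integer $j$, equal to $Z$ minus the smallest value of $Z$ seen so far in the first phase. In the second phase the search halts as soon as $j\le\lambda\epsilon/4$. It also halts if $j$ ever exceeds $\lambda(H+1)$. This requires at most $C_d\lambda$ states.

On the two events just described, the cap is not reached, and $|j/\lambda-(B(y)-B_*)|\le\epsilon/4$ in the second phase up to distance $L'$. So the search halts within one more circuit, by time $2L'$, at a point with $B\le B_*+\epsilon/2$. Q.E.D.

**Corollary.** *Fix $d$, and consider searches satisfying (A2.1) and (A2.2).*

*(i) Fix $M$. For sufficiently small $\epsilon$ and all $\delta\le\epsilon$, the infimum $T^*$ of the times for which a successful search with $M$ states exists satisfies*
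$$cM^{-6}\,\frac{\log(1/\delta)}{\epsilon}\ \le\ \log T^*\ \le\ C_d\,\frac{\log(1/\delta)}{\epsilon}.$$

*(ii) Let $\delta=1/10$. Every successful search with $T\le\exp(\epsilon^{-1/2})$ has $M\ge c\,\epsilon^{-1/12}$. Conversely, $M$ and $T$ can both be polynomial in $1/\epsilon$.*

Both parts follow by rearranging (4.1) and applying Theorem 3. By (ii), the number of bits needed for polynomial time has the same order as the number needed to store one value of $B$ to accuracy $\epsilon$.

## 5. Extensions and Comments

**Stochastic approximation.** Consider
$$X_{n+1}=X_n+a(m_{n+1})\,(F_n+\psi_n),\qquad m_n\in\{1,\dots,M\},\tag{5.1}$$
under the following condition.

**A5.1.** The gains satisfy $0<a(i)\le1$, and $|F_n|\le R$ for some $R\ge1$. Given the past, the law of $(m_{n+1},F_n)$ is a measurable function of $m_n$ and $\nabla B(X_n)$. The vector $\psi_n$ is standard Gaussian and is independent of the past and of $(m_{n+1},F_n)$. The initial law does not depend on $B$.

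This includes (1.1) with constant gain, when the samples are bounded functions of $\nabla B(X_n)$ and $\xi_n$, and $\{\xi_n\}$ is i.i.d. or a finite Markov chain. In the Markov case the noise state is counted in $m_n$. Cyclic sampling is such a chain. The samples may also be processed by any finite-state controller.

**Theorem 4.** *Assume (A5.1). If $P\{B(X_n)>\min B+\epsilon\}\le\delta$ for all $B\in\mathcal B$ and all $n\ge T$, then*
$$\epsilon\ \ge\ c\,\big[M\,(R^2+\log(T/\delta))\big]^{-7}.$$

The proof replaces each jump by a continuous motion. The next lemma shows that this takes few states.

**Lemma 3.** *Let $r\ge1$ be an integer and let $|\mu|\le r/4$. Then the normal law $N(\mu,1)$ is within $Ce^{-r^2/32}$ in total variation of a mixture of the laws of $\pm(E_1+\dots+E_k)$, $1\le k\le5r^2+1$. Here the $E_i$ are independent exponential variables with rate $5r$, and the weights are measurable in $\mu$.*

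**Proof.** By symmetry it suffices to treat the density on $z>0$. Put $\lambda=5r$, $K=5r^2$ and $x=\lambda+\mu$. With $\varphi$ the standard normal density,
$$\varphi(z-\mu)=\varphi(\mu)e^{-\lambda z}e^{xz-z^2/2}=\varphi(\mu)e^{-\lambda z}\sum_{k\ge0}\mathrm{He}_k(x)\frac{z^k}{k!}.$$
Let $q(z)$ be the result of keeping only the terms with $k\le K$. The zeros of the Hermite polynomial $\mathrm{He}_k$ are smaller than $2\sqrt k$, and $x\ge4.75r>2\sqrt K$. So the retained coefficients are positive, and $q$ is a positive combination of the required densities.

Since $x\ge2r$, the maximum of $|e^{xw-w^2/2}|$ on $|w|=r$ is attained at $w=r$. Cauchy's estimate gives
$$|\mathrm{He}_k(x)|/k!\le e^{xr-r^2/2}\,r^{-k}.$$
For $z\le r(1-1/K)$, sum this bound over the omitted terms. For larger $z$, sum it over the retained terms, using $(1-1/K)^{-K}\le4$. In both cases,
$$|q(z)-\varphi(z-\mu)|\le4(K+1)\,\varphi(r-\mu)\,e^{K-\lambda z}(z/r)^K+\varphi(z-\mu)\,1_{\{z\ge r/2\}}.$$
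Now
$$\int_0^\infty e^{K-\lambda z}(z/r)^K\,dz=\frac{e^KK!}{\lambda K^K}\le\frac{e\sqrt K}{\lambda}.$$
Thus the $L^1$ error is at most $Cr^2\varphi(3r/4)+e^{-r^2/32}$. Normalizing the weights changes only the constant. Q.E.D.

**Proof of Theorem 4.** Restrict attention to objectives that depend only on $x_1$. The first coordinate of $X_n$, together with $m_n$, is then a Markov chain. Let $r\ge4R$ be an integer, and put
$$N=6T/\delta,\qquad h=9r/\delta,\qquad S=hN.$$

Construct a search on the line as follows. It rests for an exponential time with mean $h$. It then draws $(m_{n+1},F_n)$ as in (5.1), and draws a sign and an integer $k$ from the mixture of Lemma 3, with $\mu$ the first coordinate of $F_n$. It moves at speed $1/2$ in the chosen direction through $k$ exponential distances, each with mean $a(m_{n+1})/(5r)$, and then rests again.

The internal state consists of $m$ and, during a motion, the sign and the number of distances remaining. So there are $M'=M(10r^2+3)$ states. Conditions (A2.1) and (A2.2) hold, and each motion has mean duration at most $3r$.

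Realize $\zeta$ by two independent alarms of rate $1/S$, one running during rests and the other during motions. Number the rests from zero, and let $n^*$ be the rest in which the first alarm rings. Then $n^*$ is geometric with mean $N$ and is independent of the sequence of resting points. There are three sources of error.

- The event $n^*<T$ has probability at most $2T/N=\delta/3$.
- The second alarm rings first with probability at most $3rN/S=\delta/3$.
- By Lemma 3, the resting points can be coupled with the first coordinates of the $X_n$ up to index $n^*$, except with probability $CNe^{-r^2/32}$. This is at most $\delta/3$ if $r^2\ge C\log(T/\delta)$.

Take the smallest integer $r$ that meets both requirements. Then (4.2) holds. Moreover $M'\le CM(R^2+\log(T/\delta))$ and $\log(M'S/\delta)\le CM'$. Theorem 2 gives $\epsilon\ge c\,(M')^{-7}$. Q.E.D.

**Searches that observe function values.** If the coefficients may depend on $B(y)$, a ramp is no longer a homogeneous medium, and Theorem 1 is unavailable. The counting argument of [12] still excludes a polynomial rate for fixed $M$.

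**Theorem 5.** *Assume (A2.2), and assume (A2.1) only when $\tilde B(x+z)=B(x)$ near $\bar O$. Then an $(\epsilon,1/10,T)$-successful search with $M$ states satisfies*
$$\epsilon\ge\big(CM\log(MT)\big)^{-6M^2}.$$

**Proof.** Put $\delta=1/10$ and $S=10T$, and take $\beta,\nu$ from (4.3). Fix a smooth nonzero function $u\le0$, compactly supported in $(1,3)$, with $|u'|\le1$.

For $h\in[1/2,1]$, consider the objective $hu(x_1)$ on the box $0<x_1<4$. Starting from the inner points $1$ and $3$, there are at most $6M^2$ escape probabilities. Each is either at most $\nu$, or lies in one of $\lceil\beta^{-1}\log(1/\nu)\rceil$ intervals whose endpoints have ratio $e^\beta$. This divides the values of $h$ into at most $Q=(CM\log(MT))^{6M^2}$ classes. Some class contains two values with $h'-h\ge c/Q$.

Place two boxes a unit distance apart in a plateau, located as in Part 1 of the proof of Theorem 2. Give them the parameters $(h',h)$ for $B^{(1)}$ and $(h,h')$ for $B^{(2)}$. Repeat Parts 2 and 3 of that proof, with boxes in place of ramps, and with killing during a step in the first box as the distinguished absorbing state. The contradiction arises whenever $\epsilon<(h'-h)\max|u|$. Enlarging $C$ gives the stated bound. Q.E.D.

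**Cooling schedules.** Suppose that a search passes through $k$ stages with independent exponential durations, and uses different coefficients in each. This is a time-homogeneous search with $Mk$ states, so Theorems 2 and 5 apply to it. Theorem 4 applies in the same way to stages of geometric duration.

The piecewise constant approximation to logarithmic cooling in [1] lowers the gain by a fixed factor at each stage, and has $O(\log\log T)$ stages up to time $T$. By (4.1), a randomly timed schedule with that many stages can improve on $1/\log T$ by at most a power of $\log\log T$, whatever coefficients the stages use.

**Open points.** The exponent 6 in (4.1) is probably not the best. For fixed $M$ and $R$ we expect the first power of the logarithm in Theorem 4, but the reduction above does not give it.
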